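# A Fourth Moment Theorem for Gram Matrices of Subgaussian Data, with Application to Normality Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe what the off-diagonal part of a Gram matrix can reveal about a centered subgaussian distribution on a Hilbert space, when its entries are observed up to a small Gaussian noise. No independence of coordinates, log-concavity or concentration of the norm is assumed. Let $\delta$ be the excess kurtosis of a single inner product and $d$ the effective dimension. For a fixed subgaussian constant and noise level, the entries given by $n$ observations are close in total variation to i.i.d. Gaussians as soon as $n^2\delta_+\to0$ and $n^3/d\to0$. The second condition is sharp, and the first is sharp up to a logarithmic factor. As a consequence, when $d\gg n^3$, every subgaussian departure from normality that some test detects from these entries is detected by one explicit kurtosis test with $O(n^2)$ observations. Finally, whatever the covariance, the space can be split into a dimension-free number of classes such that replacing each class by a Gaussian barely changes the joint law of the class labels and the noisy entries of a sample of given size.

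## 1 Introduction

Kernel methods see a sample through its inner products in a Hilbert space. Many of them also model the data, or each class of the data, as Gaussian in that space [2]. Kellner and Celisse [18] proposed to check this assumption with a Maximum Mean Discrepancy (MMD) computed from the Gram matrix. Their aim was a normality test that keeps its power as the dimension grows.

Part of this aim has since been reached. Some tests are consistent against every fixed alternative in a Hilbert space [13]. Others control the Type-I error in growing dimension [8, 1], and the test of [1] is consistent against specified families of alternatives. On the other hand, kernel tests can lose power in high dimension [22]. These results leave open which departures from normality a high-dimensional Gram matrix can reveal at all, and whether one test can find them all.

For standard Gaussian vectors in $\mathbb R^d$, the entries of the Gram matrix become independent Gaussians exactly when $d\gg n^3$ [5, 17]. There are extensions to anisotropic Gaussians [4], to independent log-concave coordinates [6] and to related sums of independent tensors [19]. The inner product of two log-concave vectors is studied in [16]. For spectral statistics, mixtures of vectors satisfying Lipschitz concentration behave like Gaussian mixtures [23]. All these assumptions give control of nonlinear functions of an observation, and under the alternative of a normality test they are hard to justify.

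The main contribution of this paper is to treat all subgaussian distributions, for which only linear functions are assumed to be controlled. We prove that the fourth moment of one inner product controls the distance between the whole off-diagonal array and an i.i.d. Gaussian array, up to the Gaussian threshold $n^3\asymp d$. The statement resembles the fourth moment theorem of Nualart and Peccati [20], although the variables here do not belong to a Wiener chaos. Unlike [5, 6, 17], we add noise to the entries. Some smoothing is necessary because the distribution may be discrete, and our bound depends only polynomially on the noise level.

Two statistical consequences follow. First, in this regime a single kurtosis test is within a square of the optimal sample size against every subgaussian alternative. Second, a finite Gaussian mixture is an adequate model for the noisy off-diagonal Gram matrix of any centered subgaussian distribution. Gaussian scale mixtures classically describe projections on uniformly random directions [9], whereas here the directions are the other observations.

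The proofs start from the subgaussian comparison theorem of Talagrand, in the form obtained by van Handel from work of Liu [12]. They also use the coupling with which Hua, Song and Tudose solved Talagrand's convexity problem [14].

Section 2 sets the framework and Section 3 states the fourth moment theorem. Section 4 presents the test, and Section 5 treats Gaussian mixtures. Proofs are given in the appendices.

## 2 Framework

Let $Y_1,\dots,Y_n$, with $n\ge2$, be i.i.d. with law $P$ on a separable Hilbert space $\mathcal H$ and nonzero trace-class covariance $\Sigma$. We write $|\cdot|$ for the Hilbert–Schmidt norm of vectors, operators and tensors, and $\|\cdot\|_p$ for the $L^p$ norm. For a symmetric tensor $S$ of order $k$, put $S[x]=\langle S,x^{\otimes k}\rangle$. A prime denotes an independent copy. The letters $C,c$ denote positive absolute constants that may change from line to line.

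**Definition 2.1 (Subgaussian distribution).** For $K\ge1$, the law of $Y$ is *$K$-subgaussian* if
$$\mathbb E\exp\langle h,Y-\mathbb EY\rangle\le\exp\big(K^2\Sigma[h]/2\big)\qquad\text{for all }h\in\mathcal H .$$

Unless stated otherwise, $P$ is centered and scaled so that $|\Sigma|=1$, that is, $\mathbb E\langle Y,Y'\rangle^2=1$. The *effective dimension* and the *excess kurtosis* are
$$d=\|\Sigma\|_{\rm op}^{-2},\qquad \delta=\mathbb E\langle Y,Y'\rangle^4-3 .$$
If $\Sigma$ is a multiple of the identity, $d$ is the dimension of the space.

**Definition 2.2 (Gram array).** The Gram array at precision $\eta\in(0,1]$ is
$$W_{ij}=\langle Y_i,Y_j\rangle+\eta\,\xi_{ij},\qquad 1\le i<j\le n,$$
where the $\xi_{ij}$ are i.i.d. $\mathcal N(0,1)$ and independent of the sample.

A *label* is a measurable map $\ell$ with finitely many values, and we write $\boldsymbol\ell=(\ell(Y_i))_{i\le n}$. The total variation distance and the relative entropy between the laws of two random elements are denoted by $\mathrm{TV}$ and $\mathrm{KL}$.

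## 3 The Gram matrix of a subgaussian sample

### 3.1 A fourth moment theorem

**Theorem 3.1.** *Let $P$ be centered and $K$-subgaussian with $|\Sigma|=1$. Let $W^\circ$ be an array of i.i.d. $\mathcal N(0,1+\eta^2)$ variables, independent of the sample. For every label with at most $e^n$ values,*
$$\mathrm{TV}\big((\boldsymbol\ell,W),(\boldsymbol\ell,W^\circ)\big)^2\le\Big(\frac{CK}{\eta}\Big)^{C}n^2\Big(\delta_++\frac{n+\log^C(ed)}{d}\Big).$$

The proof is in Appendix B.2. For fixed $K$ and $\eta$, the bound tends to zero when $n^2\delta_+\to0$ and $n^3/d\to0$. The label may be a rounded version of $|Y|^2$. The diagonal of the Gram matrix need not be Gaussian, but after such rounding it is asymptotically independent of the array.

The case $n=2$ gives a statement without noise.

**Corollary 3.2.** *Under the same assumptions on $P$, with $\Phi$ the standard normal distribution function,*
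$$\sup_x\big|\mathbb P(\langle Y,Y'\rangle\le x)-\Phi(x)\big|\le (CK)^C(\delta_++1/d)^c .$$

*Proof.* Since $\mathbb P(|\eta\xi_{12}|>\sqrt\eta)\le\eta$, the left side is at most $\mathrm{TV}(W_{12},W_{12}^\circ)+C\sqrt\eta$. We may assume $\delta_++1/d\le1$, and we take $\eta$ to be a small power of this quantity. ∎

The idea behind Theorem 3.1 is as follows. By [12, 14], $Y$ can be completed to a Gaussian vector $G=Y+V$, where $V$ is centered and strongly log-concave given $Y$. In the direction of another observation, the projection of $G$ is exactly Gaussian and that of $V$ is nearly so. Dividing their Laplace transforms shows that $\langle Y,Y'\rangle$ is nearly Gaussian with a latent variance $\langle A,A'\rangle$, where $A=\mathrm{Cov}(G)-\mathrm{Cov}(V\mid Y)$. The kurtosis bounds the fluctuations of this variance. The main work is to carry out this deconvolution at high frequencies and conditionally on all the other entries.

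### 3.2 Sharpness

**The term $n^3/d$.** Let $P=\mathcal N(0,I_d/\sqrt d)$ and consider the triangle statistic $\sum_{i<j<k}W_{ij}W_{jk}W_{ik}$, as in [5]. It has mean $\binom n3d^{-1/2}$ and variance $O(n^3+n^4/d+n^5/d^2)$. For $W^\circ$ it has mean zero and variance $O(n^3)$. Hence $\mathrm{TV}(W,W^\circ)\to1$ when $n^3/d\to\infty$, although $\delta=6/d$.

**The term $n^2\delta$.** Let $J$ be a diagonal matrix with entries $\pm1$ and trace zero. Let $\epsilon$ equal $1$ and $-1$ with probability $\pi$ each, and $0$ otherwise. Given $\epsilon$, draw $Y\sim\mathcal N(0,(I_d+\epsilon J)/\sqrt d)$. This law is $\sqrt2$-subgaussian. As $d\to\infty$ we have $\delta\to12\pi^2$, and given the $\epsilon_i$ the entries converge to independent $\mathcal N(0,1+\epsilon_i\epsilon_j+\eta^2)$ variables.

Take $k=\lceil C\log n\rceil$ and $\pi=2k/n$. With probability tending to one, some $k$ indices have $\epsilon_i=1$, and the average of $W_{ij}^2$ over their pairs exceeds $3/2+\eta^2$. For $W^\circ$, the probability that some $k$-set has such an average is at most $n^ke^{-ck^2}\to0$. So the distance can tend to one with $n^2\delta=O(\log^2n)$ and $d$ arbitrarily large.

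**The subgaussian assumption.** For $d=4^k$, the space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ [7]. Choose one of these vectors uniformly, and multiply it by $d^{1/4}$ and a random sign. Then $\delta=-6/(d+2)$, but $\langle Y,Y'\rangle=\pm1$ with probability tending to one.

## 4 Kernel kurtosis test

### 4.1 Test statistic

Let $\chi$ be the fourth cumulant tensor of $P$. Then $|\chi|$ is the MMD of [18] between $P$ and $\mathcal N(0,\Sigma)$ for the kernel $\langle x,y\rangle^4$. For any centered law with a finite fourth moment and any symmetric Hilbert–Schmidt operator $B$,
$$\mathrm{Var}\,B[Y]=\langle\chi,B\otimes B\rangle+2\,\mathrm{tr}(B\Sigma B\Sigma).\tag{1}$$
The quantity $\mathbb E\langle Y,Y'\rangle^4$ is the squared norm of the fourth moment tensor. Expanding this square and using (1) gives
$$\begin{aligned}\mathbb E\langle Y,Y'\rangle^4-3|\Sigma|^4&=|\chi|^2+6\langle\chi,\Sigma\otimes\Sigma\rangle+6\,\mathrm{tr}\,\Sigma^4\\&=|\chi|^2+6\,\mathrm{Var}\,\Sigma[Y]-6\,\mathrm{tr}\,\Sigma^4 .\end{aligned}\tag{2}$$
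Thus $\delta\le|\chi|^2+6|\chi|+6/d$, and Theorem 3.1 also bounds the total variation distance in terms of this MMD. The test below estimates a kurtosis directly, and needs neither the mean nor the covariance.

> **Algorithm 1 (Kernel kurtosis test).**
> **Input:** $Y_1,\dots,Y_{2N}$ and a threshold $t$.
> 1. Form $D_i=(Y_{2i-1}-Y_{2i})/\sqrt2$ for $i\le N$.
> 2. Compute $\hat m_k=\binom N2^{-1}\sum_{i<j}\langle D_i,D_j\rangle^k$ for $k=2,4$.
> 3. Set $\hat\delta=\hat m_4/\hat m_2^2-3$, or $\hat\delta=0$ if $\hat m_2=0$.
>
> **Output:** reject normality if $N\hat\delta>t$.

Given the Gram matrix, the cost is $O(N^2)$.

### 4.2 Test performances

In the next theorem, $P$ has arbitrary mean and scale. The quantities $d$, $\delta$ and $W$ refer to its centered and normalized version.

**Theorem 4.1.** *Let $\alpha\in(0,1)$. There is a threshold $t=t(\alpha)$ with the following properties.*

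1. *If $P$ is Gaussian and $N_0(\alpha)\le N\le d$, the test rejects with probability at most $\alpha$.*
2. *There is $b=b(K,\alpha)$ such that the test rejects with probability at least $1-\alpha$ whenever $P$ is $K$-subgaussian, $b\le N\le d$ and $\delta\ge b/N$.*
3. *For $\eta,\varepsilon\in(0,1]$ there is $b_*=b_*(K,\alpha,\eta,\varepsilon)$ such that the following holds. Let $P$ be $K$-subgaussian with $d\ge b_*n^3$. Suppose that the Gram arrays of $n$ observations from $P$ and from $\mathcal N(0,\Sigma)$, at precision $\eta$, are at total variation distance at least $\varepsilon$. Then for $b_*n^2\le N\le d$, the test rejects under $P$ with probability at least $1-\alpha$.*

The proof is in Appendix B.3. The hypothesis in part 3 says that some test based on $W$ has power exceeding its level by $\varepsilon$. That test may know $P$, including its mean and covariance, and may use unlimited computation.

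In particular, consider a sequence of $K$-subgaussian alternatives with $d\to\infty$. If any test detects it from a Gram array of bounded size and fixed precision, then Algorithm 1 detects it with a bounded sample size.

## 5 Application to Gaussian mixture models

We now drop the conditions on $\delta$ and $d$. A *Gaussian substitute with $M$ classes* consists of a label with at most $M$ values $u$ and of Gaussian laws $\mathcal N(\mu_u,A_u)$. We require that $A_u\preceq CK^2\Sigma$ and that $\mu_u$ lie in the span of the first $M$ eigenvectors of $\Sigma$. Replace each $Y_i$ by an independent draw from the Gaussian of its class, and let $W^*$ be the resulting Gram array.

**Theorem 5.1.** *Let $P$ be centered and $K$-subgaussian with $|\Sigma|=1$.*

1. *For all $n$, $\eta$ and $\varepsilon>0$, there is a Gaussian substitute with $\mathrm{TV}((\boldsymbol\ell,W),(\boldsymbol\ell,W^*))\le\varepsilon$ whose number of classes is bounded in terms of $K,n,\eta,\varepsilon$ only.*
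2. *For every integer $1\le m\le d^{1/3}$, there is a substitute with $4^m$ classes and all $\mu_u=0$ such that, for all $n$ and $\eta$,*
$$\mathrm{TV}\big((\boldsymbol\ell,W),(\boldsymbol\ell,W^*)\big)\le(CK/\eta)^C\,n/\sqrt m .$$

The proof is in Appendix B.4. The classes form a partition of $\mathcal H$, and the approximation holds jointly with the class memberships of the original observations. This rules out the trivial approximation of $P$ by point masses at a large independent sample. The structure obtained, a finite-dimensional mean plus a class-dependent Gaussian part, is of the kind postulated in [2].

## 6 Conclusion

For centered subgaussian data of large effective dimension, a noisy Gram array of fixed size can reveal only one kind of non-normality, namely a mixture of covariances. The kurtosis of one inner product measures it, and controls the whole array for $n\ll d^{1/3}$.

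The subgaussian assumption is a real restriction for kernel-embedded data, since a bounded kernel does not guarantee a moderate $K$. The constants are not explicit. The optimality statement concerns off-diagonal entries only, so the norms should be tested separately, for instance as in [1]. We do not know whether part 3 of Theorem 4.1 holds under a weaker condition than $d\gtrsim n^3$, or whether an efficient test can avoid the square.

## A Coupling with a Gaussian vector

### A.1 Known results

The following two results are finite-dimensional.

**Theorem A.1 ([12, Theorem 1.1]).** *Let $Y$ be centered, with $\mathbb P(|\langle h,Y\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $h$ and all $x\ge0$. Then $\mathbb Ef(Y)\le\mathbb Ef(CG)$ for every convex $f$, where $G$ is standard Gaussian.*

**Proposition A.2 ([14, Proposition 3.3]).** *Let $Y$ take finitely many values, and let $G$ be a centered nondegenerate Gaussian vector with $\mathbb Ef(Y)\le\mathbb Ef(G/2)$ for every convex $f$. There is a coupling in which $\mathbb E[G\mid Y]=Y$ and the law of $G$ given $Y$ has a log-concave density with respect to the law of $G$.*

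We also use Gaussian hypercontractivity [15], which gives $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ and a Gaussian polynomial $f$ of degree $k$. Finally, we use
$$\mathrm{KL}\big(\mathcal N(a,v)\,\|\,\mathcal N(b,v)\big)=\frac{(a-b)^2}{2v},\qquad \mathrm{KL}\big(\mathcal N(a,v)\,\|\,\mathcal N(a,w)\big)\le\frac{(v-w)^2}{2vw}.\tag{3}$$
With convexity and Pinsker's inequality, (3) bounds the distance between two arrays whose entries are conditionally independent Gaussians.

### A.2 Reduction to Gaussian pairs

Let $\Gamma$ be a positive definite matrix with $|\Gamma|\le1$ and $\|\Gamma\|_{\rm op}\le\lambda\le1$.

**Definition A.3.** A *$\Gamma$-pair* consists of a random element $Z$ and a vector $G\sim\mathcal N(0,\Gamma)$ such that $V=G-\mathbb E[G\mid Z]$ satisfies
$$\mathrm{Var}(f(V)\mid Z)\le\mathbb E\big[\Gamma[\nabla f(V)]\mid Z\big],\qquad\mathbb E[e^{\langle h,V\rangle}\mid Z]\le e^{\Gamma[h]/2}\tag{4}$$
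for all polynomials $f$ and vectors $h$. We set
$$X=\mathbb E[G\mid Z],\qquad A=\Gamma-\mathrm{Cov}(V\mid Z),\qquad Q=\langle A,A'\rangle .$$

Then $0\preceq A\preceq\Gamma$, $|A|\le1$, $\mathbb EA=\mathrm{Cov}\,X$ and $0\le Q\le1$. Projecting $G$ on a spectral subspace of $\Gamma$ gives another pair.

Let $P$ be as in Theorem 3.1. Put $\tilde Y=\mathbb E[\Pi Y\mid Z]$, where $\Pi$ projects on finitely many leading eigenvectors of $\Sigma$ with nonzero eigenvalues, and $Z$ is the cell containing $Y$ in a finite partition of $\mathcal H$. The partition may refine any given label. All moments of $|Y|$ are finite, so $\tilde Y$ can be made arbitrarily close to $Y$ in $L^8$.

By Jensen's inequality, $\mathbb Ee^{\langle h,\tilde Y\rangle}\le e^{K^2\Gamma[h]/2}$, where $\Gamma=\Pi\Sigma\Pi$ acts on the range of $\Pi$. Theorem A.1 and Proposition A.2 then couple
$$X=\tilde Y/(c_0K)$$
with $G\sim\mathcal N(0,\Gamma)$, for an absolute constant $c_0\ge1$. We take $G$ independent of $Z$ given $X$.

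The Brascamp–Lieb variance inequality [3] gives the first part of (4). Applied to exponential tilts, it bounds the Hessian of the conditional log-Laplace transform by $\Gamma$, which gives the second part. So $(Z,G)$ is a $\Gamma$-pair with $\lambda=d^{-1/2}$.

By (3), replacing $Y$ by $\tilde Y$ changes the law of $(\boldsymbol\ell,W)$ by at most $n\eta^{-1}\|\langle Y,Y'\rangle-\langle\tilde Y,\tilde Y'\rangle\|_2$ in total variation. It therefore suffices to prove Theorems 3.1 and 5.1 for pairs, at precision $\eta/(c_0K)^2$.

## B Proofs

### B.1 Approximation by a block model

Consider $n$ independent copies of a $\Gamma$-pair, and let $W$ be the Gram array of the $X_i$ at precision $\eta\in(0,1]$. For a label $\ell=\ell(Z)$, put
$$A_\ell=\mathbb E[A\mid\ell],\qquad q_\ell=\langle A_\ell,A_{\ell'}\rangle=\mathbb E[Q\mid\ell,\ell'].$$
Let $W^\ell$ be an array whose entries, given $\boldsymbol\ell=(\ell_i)$, are independent with laws $\mathcal N(0,\langle A_{\ell_i},A_{\ell_j}\rangle+\eta^2)$.

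**Proposition B.1.** *Let $L=\log(e/\lambda)$, and let $\ell$ have at most $e^m$ values, where $0\le m\le2\lambda^{-2/3}$. Then*
$$\mathrm{TV}\big((\boldsymbol\ell,W),(\boldsymbol\ell,W^\ell)\big)^2\le(C/\eta)^Cn^2\Big[\mathbb E(Q-q_\ell)^2+\lambda^2(n+m+L^C)\Big].$$

The lemmas used below are proved in Section B.5.

*Proof.* Put $T=C_0\eta^{-2}L$ and $p=\lceil40T^2\rceil$, where $C_0$ is a large absolute constant. After enlarging $C$, the claim is trivial unless
$$n\log(2/\eta)\le\lambda^{-2/3}\qquad\text{and}\qquad\lambda\le(\eta/C_1)^{C_1},$$
where $C_1$ is any absolute constant we choose. We assume both. In particular $T^{12}\le c\lambda^{-1/6}$, with $c$ as small as needed.

**1. Let the noise compensate for the latent variance.**

By Lemma B.3, $\ell$ has a refinement $\ell_*$ with at most $e^{m+CT^4}$ values such that $q:=q_{\ell_*}$ satisfies $\|Q-q\|_p\le\eta^2/20$. For two independent copies of the pair, set
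$$a=\langle X,X'\rangle,\qquad v=A[X'],\qquad w=q+\eta^2\in[\eta^2,2].$$
Lemma B.2(ii) gives $\|v-Q\|_2\le4\lambda$ and $\|v-Q\|_p\le2p\lambda\le\eta^2/20$.

Let $\Omega$ be the intersection of $\{|v-q|\le\eta^2/2\}$ with the event of Lemma B.4. It depends only on $(Z,Z')$, and
$$\mathbb P(\Omega^c)\le pe^{-p}\le e^{-32T^2}.$$
Define the modified entry
$$\tilde W=a+\tau\xi,\qquad\tau^2=\eta^2+(q-v)\mathbf 1_\Omega\in[\eta^2/2,\,3\eta^2/2].$$
For $i<j$, define $\tilde W_{ij}$ in this way from $(Z_i,Z_j,\xi_{ij})$, and put $\tilde W_{ji}=\tilde W_{ij}$. By Lemma B.2(i), $\|\tilde W_{ij}\|_k\le Ck$ for all $k\ge1$.

We have $\mathbb E(Q-q)^2+\mathbb E(q-q_\ell)^2=\mathbb E(Q-q_\ell)^2$. By (3), jointly with the labels, the squared distances from $W$ to $(\tilde W_{ij})$ and from $W^{\ell_*}$ to $W^\ell$ are therefore at most
$$C\eta^{-4}n^2\big[\mathbb E(Q-q_\ell)^2+\lambda^2\big].$$
It remains to compare $(\tilde W_{ij})$ with $W^{\ell_*}$.

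**2. Reduce to a single entry.**

Fix $i<j$ and write $(Z,G,Z')=(Z_i,G_i,Z_j)$. Let
$$U=\big(\ell_*(Z),\ (Z_k)_{k\ne i,j},\ (\tilde W_{ik})_{k\ne i,j}\big),\qquad\mathcal F=\sigma(U,Z').$$
Then $(Z,G,U)$ is independent of $Z'$, and $U$ is independent of $G$ given $Z$. All labels are $\mathcal F$-measurable. Given $\mathcal F$, the entry $\tilde W=\tilde W_{ij}$ is independent of all other entries.

Let $f$ be the density of $\tilde W$ given $\mathcal F$, and $g$ that of $\mathcal N(0,w)$. By the chain rule, convexity of relative entropy and Pinsker's inequality, it suffices to prove
$$\mathbb E\,\mathrm{KL}(f\,\|\,g)\le C\eta^{-C}\lambda^2(r+T^{24}),\qquad r=C\big(n\log(2/\eta)+m+T^4\big).\tag{5}$$

We first bound the information that $U$ carries about $Z$; a related device is used in [10]. Condition on $(Z_k)_{k\ne i,j}$. Given $Z$, the other components of $U$ have a density at most $\eta^{-n}$ with respect to counting measure times Lebesgue measure. If $\varphi$ is their marginal density, the law of $Z$ given $U$ thus has density at most $\eta^{-n}/\varphi(U)$ with respect to the law of $Z$.

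Let $\varphi_0$ be the product of the uniform law on the labels and of $n-2$ densities $e^{-|x|}/2$. Then $\mathbb P(\varphi(U)\le e^{-x}\varphi_0(U))\le e^{-x}$. The conditional density of $Z$ is at most $e^\rho$, where
$$\rho=n\log(2/\eta)+m+CT^4+\sum_{k\ne i,j}|\tilde W_{ik}|+\log_+\frac{\varphi_0(U)}{\varphi(U)} .$$
Hence $\|\rho\|_k\le kr$ for all $k\ge1$. Since $r\le C\lambda^{-2/3}$, Lemma B.5 shows that
$$\Psi(z)=\mathbb E\big[e^{z\langle G,X'\rangle-z^2\Gamma[X']/2}\,\big|\,\mathcal F\big]-1$$
satisfies
$$\|\Psi(z)\|_2\le C(1+|z|)^4\lambda\sqrt r\qquad(z\in\mathbb C,\ |z|\le2T).\tag{6}$$

**3. Estimate the Laplace transform.**

Put $\mathcal E(z)=e^{za-z^2v/2}$ and $F(z)=\mathbb E[\mathbf 1_\Omega\mathcal E(z)\mid\mathcal F]$. On $\Omega$ we have $\tau^2=w-v$, so
$$\mathbb E[\mathbf 1_\Omega e^{z\tilde W}\mid\mathcal F]=e^{z^2w/2}F(z).\tag{7}$$
With $R$ as in Lemma B.4, the decomposition $G=X+V$ gives the exact identity
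$$\mathcal E(z)R(z)=\mathbb E\big[e^{z\langle G,X'\rangle-z^2\Gamma[X']/2}\,\big|\,Z,Z'\big].\tag{8}$$
Thus $\mathbb E[\mathcal ER\mid\mathcal F]=1+\Psi$, and
$$F-1=\Psi+\mathbb E[\mathbf 1_\Omega\mathcal E(1-R)\mid\mathcal F]-\mathbb E[\mathbf 1_{\Omega^c}\mathcal ER\mid\mathcal F].\tag{9}$$

Write $z=s+\mathrm it$ with $|s|\le T$. We have $R(s)\ge1/2$ on $\Omega$ and $\mathcal E(s)R(s)\ge0$ everywhere. So $F(s)\le2(1+\Psi(s))$, and (6) gives $\|F(s)\|_2\le C$. Moreover $v\le w-\eta^2/2$ on $\Omega$, which yields
$$e^{-wt^2/2}\,\mathbb E\big[\mathbf 1_\Omega|\mathcal E(z)|\,\big|\,\mathcal F\big]\le e^{-\eta^2t^2/4}F(s).\tag{10}$$

Suppose first that $|t|\le T$. The first term in (9) is bounded by (6). The second is bounded by (10), since $|1-R|\le C\lambda T^{12}$ on $\Omega$.

For the third term, let $\Omega_0=\{\Gamma[X']\le2\}$. This event belongs to $\mathcal F$ and contains $\Omega$. By (8) and a Gaussian integration, $\|\mathbf 1_{\Omega_0}\mathcal ER\|_4\le e^{3|z|^2}\le e^{6T^2}$. On $\Omega_0$, the third term therefore has $L^2$ norm at most $e^{6T^2}\mathbb P(\Omega^c)^{1/4}\le\lambda$. Outside $\Omega_0$ we have $F=0$, and $\mathbb P(\Omega_0^c)\le\lambda^2$.

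If $|t|>T$, we use (10) directly, together with $e^{-\eta^2t^2/8}\le\lambda$. In both cases,
$$\big\|e^{-wt^2/2}(F(s+\mathrm it)-1)\big\|_2\le C(1+|s|)^4(1+|t|)^4e^{-\eta^2t^2/8}\,\lambda\big(\sqrt r+T^{12}\big).\tag{11}$$

**4. Invert the transform.**

Let $f_\Omega$ be the density of $\mathbb P(\Omega,\ \tilde W\in\cdot\mid\mathcal F)$. Inverting (7) along the line $\mathrm{Re}\,z=s$, at the point $ws$, gives
$$\frac{f_\Omega(ws)}{g(ws)}-1=\sqrt{\frac w{2\pi}}\int_{\mathbb R}e^{-wt^2/2}\big(F(s+\mathrm it)-1\big)\,dt .$$
Let $I=[-wT,wT]$. We have $w\,g(ws)\le e^{-\eta^2s^2/2}$. The change of variable $x=ws$, Minkowski's inequality and (11) give
$$\mathbb E\int_I\frac{(f_\Omega-g)^2}{g}\le C\eta^{-C}\lambda^2(r+T^{24}).\tag{12}$$

Write $f=f_1+f_2$ with $f_1=f_\Omega\mathbf 1_I$. Apply the log-sum inequality with $g=(1-\lambda^2)g+\lambda^2g$, and then $\log x\le x-1$ to the part involving $f_1$. This gives
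$$\mathrm{KL}(f\,\|\,g)\le\int_I\frac{(f_\Omega-g)^2}g+\int_{I^c}g+2\lambda^2+\int f_2\log\frac{f_2}{\lambda^2g}.$$
The second term is at most $2e^{-\eta^2T^2/2}\le2\lambda^2$.

The function $f_2$ corresponds to the event $\Omega_1=\Omega^c\cup\{|\tilde W|>wT\}$. Since $wT\ge C_0L$ and $\tilde W$ has exponential tails, $\mathbb P(\Omega_1)\le C\lambda^6$. Also $f_2\le1/\eta$ and $1/g(x)\le4e^{x^2/(2\eta^2)}$. By the Cauchy–Schwarz inequality, the last term has expectation at most
$$\mathbb E\Big[\mathbf 1_{\Omega_1}\Big(\log\frac4{\eta\lambda^2}+\frac{\tilde W^2}{2\eta^2}\Big)\Big]\le C\eta^{-2}\lambda^2 .$$
Together with (12), this proves (5). ∎

### B.2 Proof of Theorem 3.1

We work with a pair. Here $\Sigma$ and $\chi$ denote the covariance and the fourth cumulant of $X$, and $\delta_X=\mathbb E\langle X,X'\rangle^4-3|\Sigma|^4$. We claim that
$$\mathrm{Var}\,Q\le C\big((\delta_X)_++\lambda^2\big).\tag{13}$$

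Let $\mathcal C=\mathbb E\,(A-\Sigma)^{\otimes2}$. The Hoeffding decomposition of $Q$ gives
$$\mathrm{Var}\,Q=2\,\mathrm{Var}\langle A,\Sigma\rangle+|\mathcal C|^2 .$$
By Lemma B.2(ii) and (1), every symmetric $B$ satisfies
$$\mathrm{Var}\langle A,B\rangle\le2\,\mathrm{Var}\,B[X]+C\lambda^2|B|^2\le2\langle\chi,B\otimes B\rangle+C\lambda^2|B|^2 .$$
Take $B=A'-\Sigma$ and average over $A'$. This gives $|\mathcal C|^2\le2|\chi||\mathcal C|+C\lambda^2$, so $|\mathcal C|^2\le4|\chi|^2+C\lambda^2$. Using also the first inequality with $B=\Sigma$, we obtain
$$\mathrm{Var}\,Q\le4|\chi|^2+4\,\mathrm{Var}\,\Sigma[X]+C\lambda^2 .$$
Now (13) follows from (2), because $\mathrm{tr}\,\Sigma^4\le\lambda^2$.

We may assume $n\le\lambda^{-2/3}$, since the theorem is otherwise trivial. Apply Proposition B.1 with $m=n$. Then replace the variances $q_\ell+\eta^2$ by $\mathbb EQ+\eta^2=|\Sigma|^2+\eta^2$. By (3), the squared distance for this step is at most $\eta^{-4}n^2\,\mathrm{Var}\,q_\ell$. Since $\mathbb E(Q-q_\ell)^2+\mathrm{Var}\,q_\ell=\mathrm{Var}\,Q$, inequality (13) gives the required bound for pairs.

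In the reduction of Section A.2, $\delta_X\to\delta/(c_0K)^8$ and $\mathbb EQ\to(c_0K)^{-4}$. Passing to the limit and rescaling proves the theorem. ∎

### B.3 Proof of Theorem 4.1

The statistic is invariant under translation and scaling, so we take $P$ centered with $|\Sigma|=1$. Constants $C_K$ depend only on $K$.

The vector $D=D_1$ is $K$-subgaussian, with covariance $\Sigma$ and fourth cumulant $\chi_D=\chi/2$. Let $\delta_D$ be its excess kurtosis. By (1), $\langle\chi,\Sigma\otimes\Sigma\rangle\ge-2\,\mathrm{tr}\,\Sigma^4$. Hence (2) gives
$$\delta_D\ge\delta/4,\qquad|\chi_D|^2+6\,\mathrm{Var}\,\Sigma[D]\le\delta_D+6/d .\tag{14}$$

Put $H=\hat m_4-6\hat m_2+3$, so that $\hat m_4-3\hat m_2^2=H-3(\hat m_2-1)^2$. The U-statistic $H$ has mean $\delta_D$. Given one argument $D=x$, its kernel has conditional mean
$$\chi_D[x]+3(\Sigma[x]-1)^2 .$$

We use Lemma B.2, transferred to $D$ by the $L^8$ approximation of Section A.2. Part (i) gives $\mathbb E\,\chi_D[D]^2\le C_K|\chi_D|^2$ and $\mathbb E\langle D,D'\rangle^8\le C_K$. By part (ii), a centered quadratic form of norm at most one in a pair is the sum of a variable bounded by $2$ and an error of $L^4$ norm $O(\lambda)$. It follows that
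$$\mathbb E(\Sigma[D]-1)^4\le C_K\big(\mathrm{Var}\,\Sigma[D]+1/d\big).$$
For $N\le d$, Hoeffding's variance formula and (14) now give
$$\mathrm{Var}\,H+\mathbb E(\hat m_2-1)^2\le C_K\big((\delta_D)_+/N+1/N^2\big).$$
Since $\delta_D\le C_K$, we conclude that
$$\mathbb E\big|\hat m_4-3\hat m_2^2-\delta_D\big|\le C_K\Big(\sqrt{(\delta_D)_+/N}+\frac1N\Big),\qquad\mathbb P\big(|\hat m_2-1|>\tfrac12\big)\le\frac{C_K}N .$$

*Part 1.* For a Gaussian law, $K=1$ and $0\le\delta_D\le6/N$. Markov's inequality gives the claim with $t=C/\alpha$ and $N_0=C/\alpha$.

*Part 2.* Here $\delta_D\ge b/(4N)$. Markov's inequality gives $\hat\delta\ge\delta_D/8\ge b/(32N)$ with probability at least $1-C_K/\sqrt b$. It suffices to take $b$ large.

*Part 3.* Apply Theorem 3.1 to $P$ and to $\mathcal N(0,\Sigma)$, whose excess kurtosis is at most $6/d$. The triangle inequality gives
$$\varepsilon^2\le(CK/\eta)^C\Big(n^2\delta_++\frac{n^2(n+\log^C(ed))}d\Big).$$
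The second term in the parentheses tends to zero as $b_*\to\infty$, uniformly over $d\ge b_*n^3$. For $b_*$ large we get $\delta\ge c_1/n^2$, where $c_1>0$ depends only on $K,\eta,\varepsilon$. Part 2 applies once $b_*\ge\max(b,b/c_1)$. ∎

### B.4 Proof of Theorem 5.1

We work with a pair. For a label $\ell$, draw $X^*\sim\mathcal N(0,A_\ell)$ and $V^*\sim\mathcal N(0,\Gamma-A_\ell)$, independently given $\ell$. Then $((\ell,X^*),\,X^*+V^*)$ is a $\Gamma$-pair whose matrix $A$ equals $A_\ell$. Proposition B.1 applies to both pairs, with the same block model $W^\ell$.

Consequently, the bound of Proposition B.1 also holds between the labeled Gram arrays of $X$ and $X^*$. After rescaling, $A_\ell\preceq\Gamma$ becomes $A_\ell\preceq c_0^2K^2\Sigma$.

*Part 2.* In Section A.2, approximate the inner products within $m^{-1/2}$ in $L^2$. Take the label of Lemma B.3 with $p=2$, so that $\mathbb E(Q-q_\ell)^2\le C/m$. We may assume $n\le\sqrt m$. Since $m\le\lambda^{-2/3}$, we have $\lambda^2(n+2m+L^C)\le C/m$, and the claim follows.

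*Part 1.* Fix $\beta\in(0,1)$. We define below a sequence $1=\theta_0>\theta_1>\cdots$ that depends only on $n$ and $\beta$. Since $|\Gamma|\le1$, for some $j<\lceil\beta^{-2}\rceil$ the squares of the eigenvalues of $\Gamma$ in $(\theta_{j+1},\theta_j]$ sum to at most $\beta^2$.

Write $X=X^{(1)}+X^{(2)}+X^{(3)}$, according to the eigenvalues above, inside and below this interval. Then $\|\langle X^{(2)},X'^{(2)}\rangle\|_2\le\beta$.

The vector $X^{(1)}$ lies in dimension at most $\theta_j^{-2}$, and $\mathbb E|X^{(1)}|^4\le3\theta_j^{-2}$. Truncating and rounding it gives a label such that $\mu_\ell=\mathbb E[X^{(1)}\mid\ell]$ satisfies $\mathbb E|X^{(1)}-\mu_\ell|^2\le\beta^2$. This bound persists under refinement of the label, and it implies
$$\big\|\langle X^{(1)},X'^{(1)}\rangle-\langle\mu_\ell,\mu_{\ell'}\rangle\big\|_2\le2\beta .$$
Refine the label by Lemma B.3, so that $\mathbb E(Q-q_\ell)^2\le\beta^2$ for the pair $(Z,G^{(3)})$. It then has at most $e^{m_j}$ values, where $m_j$ depends only on $\theta_j$ and $\beta$.

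We define $\theta_{j+1}$ to be a number $\lambda\in(0,\theta_j)$ so small that
$$m_j\le\lambda^{-2/3},\qquad\lambda^2(n+m_j+L^C)\le\beta^2 .$$
Apply the comparison above to $(Z,G^{(3)})$, and add $\langle\mu_{\ell_i},\mu_{\ell_k}\rangle$ to the entry $(i,k)$ of both arrays. The means $\mu_\ell$ are orthogonal to the ranges of the matrices $A_\ell$ of this pair. So the second array becomes the Gram array of the substitute $\mathcal N(\mu_\ell,A_\ell)$. By (3), the first is within $Cn\beta/\eta$ of $W$.

The total error is at most $(C/\eta)^Cn\beta$, which is below $\varepsilon/2$ for small $\beta$. The remaining $\varepsilon/2$ covers the reduction of Section A.2. ∎

### B.5 Auxiliary results

All the lemmas concern a $\Gamma$-pair. Let $\kappa_k$ be the $k$-th cumulant tensor of $V$ given $Z$.

**Lemma B.2.** *Let $p\ge2$, and let $S$ be a deterministic symmetric tensor of order $k$.*

*(i) $\|\langle X,X'\rangle\|_p\le p$ and $\|S[X]\|_p\le(2pk)^{k/2}|S|$.*

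*(ii) If $k=2$, then $\|S[X]-\langle S,A\rangle\|_p\le2p\lambda|S|$.*

*(iii) For $k\ge3$, $|\kappa_k|\le(k-1)!\,\lambda^{(k-2)/2}$.*

*(iv) If $k=3$, then $\|S[X]\|_p\le Cp^{3/2}\sqrt\lambda\,|S|$.*

*Proof.* (i) We have $\langle X,X'\rangle=\mathbb E[\langle G,G'\rangle\mid Z,Z']$, so the first bound follows from hypercontractivity. For even $p$,
$$\mathbb E\,S[X]^p=\langle S^{\otimes p},\mathbb EX^{\otimes pk}\rangle\le|S|^p\big(\mathbb E\langle X,X'\rangle^{pk}\big)^{1/2}\le|S|^p(pk)^{pk/2}.$$
For general $p$, round up to an even integer.

(ii) We have $X^{\otimes2}-A=\mathbb E[G^{\otimes2}-\Gamma\mid Z]$ and $\mathrm{Var}\,S[G]\le2\lambda^2|S|^2$. Apply Jensen's inequality and hypercontractivity.

(iii) This is the standard iteration of the Poincaré inequality. Condition on $Z$ and put $\bar V=\Gamma^{-1/2}V$, which has Poincaré constant at most one. Define its Appell tensors by
$$\frac{e^{\langle h,x\rangle}}{\mathbb Ee^{\langle h,\bar V\rangle}}=\sum_{j\ge0}\frac{\mathcal A_j(x)[h]}{j!}.$$
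For $j\ge1$ and $S$ of order $j$, the polynomial $\langle S,\mathcal A_j\rangle$ has mean zero and partial derivatives $j\langle S(e_i,\cdot),\mathcal A_{j-1}\rangle$. By induction, $\|\langle S,\mathcal A_j(\bar V)\rangle\|_2\le j!\,|S|$.

Differentiating the log-Laplace transform shows that the cumulants of $\bar V$ satisfy $\bar\kappa_k(e_i,\cdot)=\mathbb E[\bar V_i\,\mathcal A_{k-1}(\bar V)]$. Hence $|\bar\kappa_k(e_i,\cdot)|\le(k-1)!$. Take $(e_i)$ to be an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. By symmetry and the inequality of arithmetic and geometric means,
$$|\kappa_k|^2\le\sum_i\gamma_i^k\,|\bar\kappa_k(e_i,\cdot)|^2\le(k-1)!^2\,\lambda^{k-2}.$$

(iv) Expanding $S[X+V]$ gives
$$S[X]=\mathbb E\big[S[G]-3\langle S,\Gamma\otimes G\rangle\,\big|\,Z\big]+3\langle S,A\otimes X\rangle-\langle S,\kappa_3\rangle .$$
The first term has $L^p$ norm at most $\sqrt6\,(p\lambda)^{3/2}|S|$. The second is bounded by $3|S(X,\cdot,\cdot)|$. By Jensen's inequality, its $L^p$ norm is at most that of $3|S(G,\cdot,\cdot)|$, which is at most $3\sqrt{p\lambda}\,|S|$. The third is bounded by (iii). ∎

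**Lemma B.3.** *For $p\ge2$ and an integer $m\ge1$, there is a label with at most $4^m$ values such that every label $\ell$ refining it satisfies $\|Q-q_\ell\|_p\le C\sqrt{p/m}$.*

*Proof.* We use random hyperplane rounding [11]. Put
$$u_1=\big(A,\sqrt{1-|A|^2},0\big),\qquad u_2=\big(A,0,\sqrt{1-|A|^2}\big).$$
These are unit vectors with $\langle u_1,u_2'\rangle=Q$. The label records the signs of the inner products of $u_1$ and $u_2$ with $m$ independent standard Gaussian vectors.

Given $(Z,Z')$, the number $J$ of signs on which $u_1$ and $u_2'$ disagree is binomial with parameters $m$ and $\arccos(Q)/\pi$. Thus $\|Q-\cos(\pi J/m)\|_p\le C\sqrt{p/m}$. Fix Gaussian vectors for which this bound holds. Since $\cos(\pi J/m)$ is a function of $(\ell,\ell')$, replacing it by $\mathbb E[Q\mid\ell,\ell']$ at most doubles the error. ∎

**Lemma B.4.** *Let $T\ge1$ satisfy $T^2\ge\log(1/\lambda)$ and $\lambda T^{12}\le c$, and let $p=\lceil40T^2\rceil$. Put*
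$$R(z)=e^{-z^2(\Gamma-A)[X']/2}\;\mathbb E\big[e^{z\langle V,X'\rangle}\mid Z,Z'\big].$$
*There is an event in $\sigma(Z,Z')$, of probability at least $1-(p-1)e^{-p}$, on which $\Gamma[X']\le2$ and $\sup_{|z|\le2T}|R(z)-1|\le C\lambda T^{12}$.*

*Proof.* Apply Lemma B.2 to $X'$, conditionally on $Z$, and use Markov's inequality in $L^p$. Each of the following $p-1$ bounds fails with probability at most $e^{-p}$:
$$\Gamma[X']\le1+2ep\lambda\le2,\qquad|\kappa_3[X']|\le Cp^{3/2}\lambda,$$
$$\frac{|\kappa_k[X']|}{k!}\le e\,(2pk)^{k/2}\lambda^{(k-2)/2}\qquad(4\le k\le p).$$
When they all hold, the polynomial $\Lambda(z)=\sum_{k=3}^p\kappa_k[X']z^k/k!$ satisfies, for $|z|\le6T$,
$$|\Lambda(z)|\le C\lambda T^6+e\lambda^{-1}\sum_{k\ge4}\big(CT^3\sqrt\lambda\big)^k\le C\lambda T^{12}\le1 .$$
By (4), $R$ is entire and $|R(z)|\le e^{|z|^2\Gamma[X']/2}\le e^{36T^2}$ on the same disc. The function $R-e^\Lambda$ vanishes to order at least $p+1$ at zero. The Schwarz lemma therefore gives
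$$|R-e^\Lambda|\le2\cdot3^{-p}e^{36T^2}\le\lambda\qquad\text{for }|z|\le2T .\qquad∎$$

**Lemma B.5.** *Let $(Z,G,U)$ be independent of $Z'$, with $U$ independent of $G$ given $Z$. Suppose that the law of $Z$ given $U$ has density at most $e^{\rho(U)}$ with respect to the law of $Z$, where $\rho\ge0$ and $\|\rho\|_k\le kr$ for all $k\ge1$. If $1\le r\le1/\lambda$ and $|z|^2\lambda r\le c$, then*
$$\Big\|\mathbb E\big[e^{z\langle G,X'\rangle-z^2\Gamma[X']/2}\,\big|\,U,Z'\big]-1\Big\|_2\le C(1+|z|)^4\big(\lambda\sqrt r+\lambda^2r^2\big).$$

*Proof.* The variable inside the norm equals $\sum_{k\ge1}z^kH_k[X']/k!$, where $H_k$ is the conditional expectation given $U$ of the $k$-th Wick power of $G$.

Given $U$, the vector $G$ has a density $\phi\le e^\rho$ with respect to $\mathcal N(0,\Gamma)$. Let $\phi_k$ be the projection of $\phi$ on the $k$-th chaos. We use the level-$k$ argument [21]. For $0<\theta\le1$, hypercontractivity gives
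$$\theta^k\|\phi_k\|_2^2\le\|\phi\|_{1+\theta}^2\le e^{2\rho\theta},$$
with norms taken under the Gaussian law. Choosing $\theta=k/(\rho+k)$ yields
$$|H_k|^2\le\lambda^kk!\,\|\phi_k\|_2^2\le\big(e^2\lambda(\rho+k)\big)^k,\qquad\text{so}\qquad\mathbb E|H_k|^2\le(C\lambda kr)^k .$$

By Lemma B.2(i), $\|H_k[X']\|_2/k!\le(C\lambda r)^{k/2}$. The terms with $k\ge4$ thus contribute at most $C|z|^4\lambda^2r^2$.

For $k=1$, the bound $\mathrm{Cov}\,X'\preceq\lambda I$ gives $\|H_1[X']\|_2\le C\lambda\sqrt r$. For $k=3$, Lemma B.2(iv) gives $\|H_3[X']\|_2\le C\sqrt\lambda\,(\lambda r)^{3/2}\le C\lambda\sqrt r$.

For $k=2$, Lemma B.2(ii) gives $\|H_2[X']-\langle H_2,A'\rangle\|_2\le C\lambda^2r\le C\lambda$. For fixed $A'$, the matrix $\Gamma^{1/2}A'\Gamma^{1/2}$ has Hilbert–Schmidt norm at most $\lambda$ and operator norm at most $\lambda^2$. Bernstein's inequality for weighted chi-square sums then gives
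$$\big\|A'[G]-\langle A',\Gamma\rangle\big\|_p\le C(\sqrt p\,\lambda+p\lambda^2)\qquad(p\ge2).$$
Since $\phi\le e^\rho$, Jensen's inequality with $p=\rho+2$ shows that
$$|\langle H_2,A'\rangle|\le C\big(\lambda\sqrt{\rho+2}+\lambda^2(\rho+2)\big).$$
The right side has $L^2$ norm at most $C\lambda\sqrt r$, which completes the proof. ∎
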